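# On the Cost of Small Error and of Private Coins in Interactive Slepian–Wolf Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice holds $X$, Bob holds a correlated $Y$, and Bob has to learn $X$. Kozachinskiy proved that with public coins this takes at most $H(X|Y)+2\sqrt{H(X|Y)}+\log(1/\varepsilon)+O(1)$ bits on average, where $\varepsilon$ is the error probability. He gave one family of sources for which a term of order $\log(1/\varepsilon)$ is necessary.

We find the optimal expected length for every finite source, up to $2\sqrt{H(X|Y)}$ and a logarithmic term. We consider protocols that use $\rho$ public random bits and err with probability at most $\varepsilon$ on every pair of inputs, including pairs of probability zero. When the support of $(X,Y)$ is a Cartesian product, this is exactly Kozachinskiy's requirement. The answer is $(1-\varepsilon)L$, where
$$L=\mathsf E\min\Big\{\log\tfrac1{p(X)},\ \log\tfrac1{p(X|Y)}+\log\tfrac1\varepsilon+\Big(\log\tfrac{1+\log(1/p(X))}{\varepsilon}-\rho\Big)^{+}\Big\}.$$
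The lower bound holds for any number of rounds and loses only $\log(L+1)+O(1)$ bits.

In particular, private-coin protocols may have to pay $\log(1/\varepsilon)$ twice. So public coins cannot always be removed at the cost of $O(\log\log|\mathcal X\times\mathcal Y|)$ bits.

## 1 Introduction

Suppose that Alice and Bob are given jointly distributed random variables $X\in\mathcal X$ and $Y\in\mathcal Y$, and that Bob wants to know $X$. For many independent copies of this task, the Slepian–Wolf theorem [9] says that about $H(X|Y)$ bits per copy suffice. For a single copy the players in general have to interact.

Orlitsky [8] studied the expected length of such conversations when errors are forbidden. He proved that it is at least $H(X)$ whenever the support of $(X,Y)$ is a Cartesian product. A small error changes the picture. Improving a bound of Braverman and Rao [3], Kozachinskiy [4] gave a public-coin protocol of expected length
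$$H(X|Y)+2\sqrt{H(X|Y)}+\log(1/\varepsilon)+O(1)\tag{1}$$
which errs with probability at most $\varepsilon$ on each pair in the support. He asked how tight (1) is. He exhibited a noisy equality source for which deterministic protocols with average error $\varepsilon$ need $H(X|Y)+\Omega(\log(1/\varepsilon))$ bits, in a suitable range of $\varepsilon$. He also remarked that Newman's argument [7] removes the public coins at an extra cost of $O(\log\log|\mathcal X\times\mathcal Y|)$ bits.

These results do not say what a given source has to pay for small error, or for the lack of shared randomness. We answer both questions with one formula.

Call a protocol *$\varepsilon$-reliable* if it errs with probability at most $\varepsilon$ on every pair in $\mathcal X\times\mathcal Y$. Let $C_{\varepsilon,\rho}$ be the optimal expected length of an $\varepsilon$-reliable protocol with $\rho$ public random bits and unlimited private coins. Let $L$ be the quantity from the abstract. We prove (Theorems 3.1 and 5.1) that for every finite source, every $\varepsilon\in(0,1)$ and every $\rho$,
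$$(1-\varepsilon)L-\log(L+11)-15\ \le\ C_{\varepsilon,\rho}\ \le\ (1-\varepsilon)L+2\sqrt{H(X|Y)}+O(\log(L+2)).\tag{2}$$
Since $H(X|Y)\le L+1$, this gives $C_{\varepsilon,\rho}=(1-\varepsilon)L+O(\sqrt{L+1})$.

With unlimited public coins the formula becomes
$$L=H(X|Y)+\mathsf E\min\Big\{\log\frac{p(X,Y)}{p(X)p(Y)},\ \log\frac1\varepsilon\Big\}.$$
So the last main term of (1) should be the mutual information with its density cut off at $\log(1/\varepsilon)$. As $\varepsilon\to0$ we arrive at Orlitsky's bound $H(X)$. If $p(x,y)\ge\gamma p(x)p(y)$ for all pairs, the same formula governs deterministic protocols with *average* error $\varepsilon$, with a loss of $\log(1/\gamma)+\varepsilon\log|\mathcal X|+3$ bits in the lower bound (Theorem 4.2). The example of [4] is one such source.

Without public coins the cut-off moves to about $2\log(1/\varepsilon)+\log\log(1/p(X))$, and each public bit lowers it by one until it reaches $\log(1/\varepsilon)$. Section 6 gives a source of full support on which private coins asymptotically double the communication. The remark in [4], read with its per-pair error guarantee, therefore needs an additional $\log(1/\varepsilon)$.

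The closest earlier results concern equality of $N$-bit strings. Alon's bound on perturbed identity matrices [1] implies that private-coin protocols need $\log(N/\varepsilon^2)-\log\log(1/\varepsilon)-O(1)$ bits in the worst case, for $2^{-N/2}\le\varepsilon\le1/4$. Lalonde, Mande and de Wolf [6] gave a protocol with $\log(N/\varepsilon^2)+4$ bits. The private-coin cut-off comes from that problem. What we add is that this cost comes *on top of* the conditional entropy, for every source, in expected length, and with an explicit dependence on $\rho$.

Bauwens and Zimand [2] prove related lower bounds on the overhead and on the randomness of one-way universal compressors. Tyagi, Viswanath and Watanabe [10] bound the worst-case length of interactive data exchange with average error in terms of the information spectrum.

Two restrictions should be kept in mind. We do not decide whether the term $\sqrt{H(X|Y)}$ is necessary. Also, the lower bound in (2) can fail if correctness is required only on a support that is not a Cartesian product, as the source $X=Y$ shows.

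## 2 Definitions

Logarithms are binary and $u^+=\max\{u,0\}$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.1 Information Theory

The finite sets $\mathcal X$ and $\mathcal Y$ consist of the values that $X$ and $Y$ take with positive probability. Fix $\varepsilon\in(0,1)$ and $\rho\in\{0,1,2,\dots\}\cup\{\infty\}$.

**Definition 2.1.** Put
$$n(x)=\log\frac1{p(x)},\qquad h(x,y)=\log\frac1{p(x|y)},\qquad k=\log\frac1\varepsilon,$$
$$c(x)=\big(k+\log(1+n(x))-\rho\big)^+,\qquad \ell(x,y)=\min\{n(x),\ h(x,y)+k+c(x)\},$$
and let $L=L_{\varepsilon,\rho}=\mathsf E\,\ell(X,Y)$. For $\rho=\infty$ we have $c=0$.

We omit arguments when they are clear, and we write $H$ for $H(X|Y)=\mathsf Eh$. By concavity of the logarithm, a random variable $Z\ge0$ with $\mathsf EZ\le M$ satisfies
$$\mathsf E\log Z\le\log M,\qquad \mathsf E(\log Z)^+\le\log(1+M).\tag{3}$$
For instance, $\mathsf E\,2^{h-n}\le\sum_{x,y}p(x)p(y)=1$. Together with $\ell\ge h-(h-n)^+$, this gives
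$$\mathsf E(h-n)^+\le1,\qquad H\le L+1.\tag{4}$$

### 2.2 Communication Protocols

We use the model of [4, 5]. A protocol is a finite binary tree in which every inner vertex belongs to one of the players. The owner of the current vertex sends a bit, which depends on the owner's input, the owner's private coins and the public coins $R$. At a leaf Bob outputs an element of $\mathcal X$.

For finite $\rho$, the variable $R$ is uniform on $\{0,1\}^\rho$. For $\rho=\infty$ it is any finite random variable. The inputs, $R$ and the two private sources are independent. In the lower bounds the tree may depend on $R$.

An *outcome* is a pair $t=(r,v)$, where $r$ is a value of $R$ and $v$ is a leaf. We write $|t|$ for the depth of $v$ and $q_t$ for $\Pr[R=r]$. The outcome of the run is denoted by $T$, so the expected length is $\mathsf E|T|$. Kraft's inequality gives
$$\sum_tq_t2^{-|t|}\le1.\tag{5}$$
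The rectangle property says that
$$\Pr[T=t\mid x,y]=a_t(x)b_t(y),\qquad 0\le a_t(x)\le1,\quad 0\le b_t(y)\le q_t.$$
Here $a_t(x)$ is the probability that Alice's private coins are consistent with $t$, and $b_t(y)$ is $q_t$ times the same probability for Bob.

Given $t$ and the inputs, the two private sources are still independent. Hence Bob's output has a conditional distribution $o_t(\cdot|y)$ that does not depend on $x$. The error probability on $(x,y)$ is
$$\mathrm{err}(x,y)=\sum_ta_t(x)b_t(y)\big(1-o_t(x|y)\big).\tag{6}$$

**Definition 2.2.** A protocol is *$\varepsilon$-reliable* if $\mathrm{err}(x,y)\le\varepsilon$ for all $(x,y)\in\mathcal X\times\mathcal Y$. The infimum of $\mathsf E|T|$ over $\varepsilon$-reliable protocols with $\rho$ public bits is denoted by $C_{\varepsilon,\rho}$.

## 3 A near-optimal protocol for every source

Bob will first guess $X$, and then the players will verify the guess. This division is familiar from coding with feedback [11]. Guessing has to work only on average, so it can be derandomized for free. Only verification needs coins.

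For guessing we use Lemma 3.1 of [4], in the following form.

**Lemma 3.1.** *Let $\beta$ be a positive integer and $0<\delta\le1/2$. Let $\phi_1,\phi_2,\dots:\mathcal X\to\{0,1\}$ be independent uniformly random functions known to both players. There is a procedure, terminating on all inputs, in which Alice sends an initial segment of $\phi_1(x),\phi_2(x),\dots$ and Bob selects at most one candidate $z$. It has the following properties.*

- *The candidate agrees with all values sent, and at least $h(z,y)$ values have been sent.*
- *If $p(x,y)>0$, then $z=x$ with probability at least $1-\delta$, and the communication never exceeds*
$$Q=h(x,y)+h(x,y)/\beta+\beta+\log(1/\delta)+3.$$

*Proof.* Let $d=\lceil\log(1/\delta)\rceil$. At stage $i=0,1,\dots$ Alice brings the number of values sent up to $d+\beta i$. Bob looks for an element $z$ with $h(z,y)\le\beta i$ that agrees with them, and sends one bit saying whether to stop. He stops when he finds such an element, or when $\beta i$ exceeds all finite values $h(z,y)$.

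If $p(x,y)>0$, he stops with a candidate by stage $\lceil h(x,y)/\beta\rceil$. This gives the bound $Q$. An element $z\ne x$ can be selected only if it agrees with $x$ on the first $d+\lceil h(z,y)\rceil$ functions. That has probability at most $\delta p(z|y)$, and it remains to sum over $z$. ∎

For verification we use standard fingerprints (compare [6]). The proof of the next lemma is in the Appendix.

**Lemma 3.2.** *Let $N,\kappa,d$ be positive integers with $2^d\ge N2^{\kappa+1}$, and let $|\mathcal Z|\le2^N$. There is a list of $2^d$ functions $\mathcal Z\to\{0,1\}^{\kappa+3}$ such that any two distinct elements collide under at most a $2^{-\kappa}$ fraction of them.*

**Theorem 3.1.** *For every finite source, every $\varepsilon\in(0,1)$ and every $\rho$,*
$$C_{\varepsilon,\rho}\le(1-\varepsilon)L+2\sqrt H+O(\log(L+2)).$$

*Proof.* We may assume that $\rho$ is finite, since $c=0$ for all large $\rho$. We first prove the bound without the factor $1-\varepsilon$. Put $\beta=\lfloor\sqrt H\rfloor+1$ and $\delta=1/(L+2)$. Choose $J\ge1$ with $\delta^J\lceil\log|\mathcal X|\rceil\le1$.

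*The protocol.* Alice says whether $n(x)\le k+c(x)$. If so, then $\ell(x,y)=n(x)$ for all $y$. She sends $x$ in the Shannon code and the protocol ends.

Otherwise she sends $u=\lceil c(x)\rceil$ in a self-delimiting code. In this case $k+u\le\ell+1$, so the message has $O(\log(\ell+2))$ bits. Both players now know the set $\mathcal Z=\{x':c(x')\le u\}$, which contains $x$. Its elements satisfy $n(x')\le2^{\rho+u-k}$. Hence $|\mathcal Z|\le2^N$ for the positive integer $N=2^{\rho+u-\lfloor k\rfloor}$.

The players make attempts $i=1,\dots,J$. In attempt $i$ they run Lemma 3.1 with fresh functions $\phi$. If Bob has no candidate, he rejects. If he has a candidate $z$, he announces which of two tests applies.

1. *Exact test*, if $n(z)\le h(z,y)+k+u$. Bob sends $m=\lceil n(z)\rceil$ in a self-delimiting code. Both players list the elements $x'$ with $n(x')\le m$ that agree with the values sent in this attempt. Bob sends the position of $z$ in the list, and Alice says whether $z=x$.
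2. *Fingerprint test*, otherwise. Bob rejects if $z\notin\mathcal Z$. If $z\in\mathcal Z$, they use Lemma 3.2 with $\kappa=\lceil k\rceil+i$ and $d=\rho+u+i+2$. The function is selected by the $\rho$ public bits together with $u+i+2$ private bits of Alice. She sends these private bits and the fingerprint of $x$. Bob says whether it equals the fingerprint of $z$. The test costs at most $k+u+2i+O(1)$ bits.

If a test accepts, Bob outputs $z$. After $J$ failed attempts Alice sends $x$ using $\lceil\log|\mathcal X|\rceil$ bits.

*The error.* Fix all the functions $\phi$ arbitrarily. The candidate of attempt $i$ is then determined by $(x,y)$. If it is wrong, it is accepted with probability at most $\varepsilon2^{-i}$. By the union bound, which allows the public bits to be reused, the protocol is $\varepsilon$-reliable for every choice of the functions $\phi$.

*The length.* Now let the functions $\phi$ be random. Fix a pair $(x,y)$ in the support with $n(x)>k+c(x)$.

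Every candidate satisfies $h(z,y)\le Q$, and the list in an exact test has at most $2^m$ elements. So attempt $i$ always costs $O(Q+\ell+i)$ bits. A correct candidate is always accepted, so attempt $i$ is reached with probability at most $\delta^{i-1}$. Therefore the test of a wrong first candidate, the later attempts and the final message together contribute at most $O(\delta(Q+\ell))+1$ to the expected length.

It remains to bound the test of a correct first candidate. If $n>h+k+u$, then $\ell=h+k+c$, and the fingerprint test costs at most $\ell-h+O(1)$ bits.

If $n\le h+k+u$, then $n\le\ell+1$, and announcing $m$ costs $O(\log(\ell+2))$ bits. The list is contained in the set of all $x'$ with $n(x')\le\lceil n(x)\rceil$ that agree with $x$ on the first $\lceil h\rceil$ functions. This set has expected size at most $1+2^{n+1-h}$. By (3), sending the position contributes at most
$$(n-h)^++3\le\ell-h+(h-n)^++4.$$

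Adding the first search, we bound the expected length on $(x,y)$ by
$$\ell+h/\beta+\beta+\log(1/\delta)+(h-n)^++O(\log(\ell+2))+O(\delta(Q+\ell)).$$
The same bound holds when Alice uses the Shannon code. We average over $(X,Y)$, using (4), $\mathsf EQ=O(L+1)$ and concavity of the logarithm. The result is at most
$$L+2\sqrt H+O(\log(L+2)).\tag{7}$$
Fix the functions $\phi$ so that the expected length does not exceed its average. The resulting protocol uses only $\rho$ public bits.

*The factor $1-\varepsilon$.* Let $\varepsilon'=\varepsilon/(L+2)$, so that $L_{\varepsilon',\rho}\le L+2\log(L+2)$. With probability $\varepsilon-\varepsilon'$, using a private coin, Alice announces that they give up. Otherwise they run the $\varepsilon'$-reliable protocol above. The error is at most $\varepsilon$. Since $\varepsilon'L\le1$, the required bound follows from (7). ∎

## 4 A lower bound for public-coin protocols

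Fix a protocol and put $g_t=\sum_xp(x)a_t(x)$. We split the length of a run into two parts:
$$A=\log\frac{a_T(X)}{g_T},\qquad B=\log\frac{q_T}{a_T(X)b_T(Y)}.$$
The first measures how much Alice's bits reveal about $X$. The second measures how much private randomness appears in the transcript. Note that $B\ge0$.

**Lemma 4.1.** $\mathsf E\,2^{A+B-|T|}\le1$.

*Proof.* Summing over triples $(x,y,t)$ of positive probability and using (5), we get
$$\mathsf E\,2^{A+B-|T|}=\sum p(x,y)\frac{a_t(x)}{g_t}\,q_t2^{-|t|}\le\sum_tq_t2^{-|t|}\le1.\qquad∎$$

Let $K$ be the indicator of the event that Bob outputs $X$. As in the example of [4], we bound $A$ by counting errors on *independent* inputs.

**Lemma 4.2.** *Suppose that $\eta>0$ and $\sum_{x,y}p(x)p(y)\,\mathrm{err}(x,y)\le\eta$. Let $\lambda=\min\{n,\ h+\log(1/\eta)\}$. Then $\mathsf E\,2^{K\lambda-A}\le3$.*

*Proof.* Runs with $K=0$ contribute at most
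$$\mathsf E\,2^{-A}\le\sum_{y,t}p(y)b_t(y)g_t=\sum_{x',y}p(x')p(y)\sum_ta_t(x')b_t(y)=1.$$
For the other runs, write $2^{-A}=p(X)+D$, where
$$D=\frac1{a_T(X)}\sum_{x'\ne X}p(x')a_T(x').$$
Then $2^{\lambda-A}\le1+D/(\eta\,p(X|Y))$. By (6),
$$\begin{aligned}
\mathsf E\frac{KD}{p(X|Y)}&\le\sum_{y,t}p(y)b_t(y)\sum_xo_t(x|y)\sum_{x'\ne x}p(x')a_t(x')\\
&=\sum_{x',y}p(x')p(y)\,\mathrm{err}(x',y)\le\eta .
\end{aligned}$$
So runs with $K=1$ contribute at most $2$. ∎

By (3) and $B\ge0$, the two lemmas give
$$\mathsf E|T|\ge\mathsf EA\ge\mathsf E[K\lambda]-\log3.\tag{8}$$
Put $\ell_0=\min\{n,h+k\}$, so that $\mathsf E\ell_0=L_{\varepsilon,\infty}$.

**Theorem 4.1.** *For every finite source and every $\varepsilon\in(0,1)$, we have $C_{\varepsilon,\infty}\ge(1-\varepsilon)L_{\varepsilon,\infty}-2$.*

*Proof.* Apply (8) with $\eta=\varepsilon$, so that $\lambda=\ell_0\ge0$. On every input pair, $K=1$ with probability at least $1-\varepsilon$. ∎

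The lower bounds of [4] concern average error. For that criterion we have the following.

**Theorem 4.2.** *Suppose that $p(x,y)\ge\gamma p(x)p(y)$ for all $x,y$, where $0<\gamma\le1$. Then every protocol with $\mathsf E\,\mathrm{err}(X,Y)\le\varepsilon$ has expected length at least*
$$L_{\varepsilon,\infty}-\log(1/\gamma)-\varepsilon\log|\mathcal X|-3.$$
*Some deterministic protocol with $\mathsf E\,\mathrm{err}(X,Y)\le\varepsilon$ has expected length at most $L_{\varepsilon,\infty}+2\sqrt H+O(\log(L_{\varepsilon,\infty}+2))$.*

*Proof.* We may take $\eta=\varepsilon/\gamma$ in (8), and then $\lambda\ge\ell_0-\log(1/\gamma)$. Since $\mathsf E\,2^n=|\mathcal X|$, inequality (3) gives
$$\mathsf E[(1-K)\ell_0]\le\varepsilon\log|\mathcal X|+\mathsf E(n-\log|\mathcal X|)^+\le\varepsilon\log|\mathcal X|+1.$$
This proves the lower bound.

For the upper bound, take the protocol behind (7) with $\rho=\infty$ and error $\varepsilon/M$, where $M=M_0(L_{\varepsilon,\infty}+2)$. If $M_0$ is a large enough absolute constant, its expected length $\Lambda$ obeys the stated bound and $\Lambda+1\le M$. By averaging, we can fix all coins so that
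$$(\text{expected length})+(\Lambda+1)\cdot(\text{average error})/\varepsilon\le\Lambda+1.$$
The resulting protocol has average error at most $\varepsilon$ and expected length at most $\Lambda+1$. ∎

*Remark.* In the example of [4], $Y$ is uniform on $\{0,\dots,N\}$, and $X$ differs from $Y$ with a fixed probability $\delta<1/2$, in which case it is uniform on the other values. Here we may take $\gamma=\delta$, and
$$L_{\varepsilon,\infty}=H+(1-\delta)\min\{k,\log N\}+O(1).$$
For $1/N\le\varepsilon\le1/\log N$ we recover the bound $H+(1-\delta)k-O_\delta(1)$ obtained there.

## 5 A lower bound for protocols with few public coins

In this section $\rho$ is finite and the protocol is $\varepsilon$-reliable. Thus
$$B=\log\frac1{a_T(X)b_T(Y)}-\rho .$$
We show that short outcomes are usually improbable, which forces $B$ to be large.

We begin with single outcomes. For each $t$, choose an element $x_t$ that maximizes $a_t$.

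**Lemma 5.1.** *If $x\ne x_t$, then $a_t(x)b_t(y)\le2\varepsilon$ for all $y$. Moreover,*
$$\mathsf E\big[\mathbf 1_{X=x_T}(n-|T|)^+\big]\le1.$$

*Proof.* By (6) and $a_t(x_t)\ge a_t(x)$,
$$2\varepsilon\ge\mathrm{err}(x,y)+\mathrm{err}(x_t,y)\ge a_t(x)b_t(y)\big(2-o_t(x|y)-o_t(x_t|y)\big)\ge a_t(x)b_t(y).$$
The second claim follows from (3), because
$$\mathsf E\big[\mathbf 1_{X=x_T}2^{n-|T|}\big]=\sum_t2^{-|t|}\sum_yp(y|x_t)a_t(x_t)b_t(y)\le\sum_tq_t2^{-|t|}\le1.\qquad∎$$

The next lemma says that, for most $x$, even many short outcomes together have probability little more than $\varepsilon$. We round Alice's probabilities, as in the classical deterministic simulation of private-coin protocols [5]. However, we round them only on a small set of outcomes.

**Lemma 5.2.** *Let $s\ge4$ and $j\ge1$ be integers with $s\ge k$ and $j\ge2^{\rho-s}$. There is a set $\mathcal E_{s,j}\subseteq\mathcal X$ of at most $2^{6sj}$ elements with the following property. For all $x\notin\mathcal E_{s,j}$, all $y$, and every set $W$ of at most $j$ outcomes of length at most $s$,*
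$$\Pr[T\in W\mid x,y]\le(1+3/s)\varepsilon.$$

*Proof.* There are at most $2^{\rho+s}\le4^sj$ outcomes of length at most $s$. So there are at most $(e4^s)^j$ possible sets $W$. Define the *$W$-sketch* of $x$ as the set $W$ together with the integers $\lfloor8^sa_t(x)\rfloor$, $t\in W$. The total number of sketches is at most
$$(e4^s)^j(8^s+1)^j\le2^{(5s+2)j}.$$
Put $x$ into $\mathcal E_{s,j}$ if, for some $W$, fewer than $s$ elements have the same $W$-sketch as $x$. Then $|\mathcal E_{s,j}|\le s2^{(5s+2)j}\le2^{6sj}$.

Now let $x\notin\mathcal E_{s,j}$, and fix $y$ and $W$. Take a set $F$ of $s$ elements with the same $W$-sketch as $x$. For $x'\in F$ and $t\in W$ we have $a_t(x')\ge a_t(x)-8^{-s}$. Also $\sum_{t\in W}b_t(y)\le2^{\rho+s}2^{-\rho}=2^s$. Hence, by (6),
$$\varepsilon\ge\mathrm{err}(x',y)\ge\sum_{t\in W}a_t(x)b_t(y)\big(1-o_t(x'|y)\big)-4^{-s}.$$
Average this over $x'\in F$. Since $\sum_{x'\in F}o_t(x'|y)\le1$ and $4^{-s}\le\varepsilon2^{-s}\le\varepsilon/s$, we get
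$$(1-1/s)\Pr[T\in W\mid x,y]\le(1+1/s)\varepsilon.$$
Finally, $(s+1)/(s-1)\le1+3/s$. ∎

**Theorem 5.1.** *For every finite source, every $\varepsilon\in(0,1)$ and every $\rho$,*
$$C_{\varepsilon,\rho}\ge(1-\varepsilon)L-\log(L+11)-15.$$

*Proof.* The case $\rho=\infty$ follows from Theorem 4.1, so let $\rho$ be finite. For each pair $(x,y)$ in the support put
$$\ell_1=\ell-\ell_0,\qquad s=\lceil2\ell\rceil+20,\qquad w=\log(96s).$$
Note that $0\le\ell_1\le c(x)$. Call a run *costly* if
$$|T|>s,\qquad\text{or}\qquad X=x_T,\qquad\text{or}\qquad B\ge\ell_1-w,$$
and let $G$ be the indicator of this event.

*Most runs are costly.* We show that, apart from some exceptional pairs,
$$\Pr[G=0\mid x,y]\le\varepsilon+3/s.\tag{9}$$
If $\ell_1=0$, every run is costly, since $B\ge0$. Suppose that $\ell_1>0$. Then $\ell_0<n$, so $\ell\ge\ell_0=h+k\ge k$. Also $c(x)>0$, so
$$c(x)=k+\log(1+n)-\rho,\qquad 2^\rho<2^k(1+n).$$
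Consequently $B\ge c(x)-w\ge\ell_1-w$ on every outcome $t$ that satisfies
$$a_t(x)b_t(y)\le\frac{96s\varepsilon}{1+n}.\tag{10}$$

If $n<12s$, the right-hand side of (10) exceeds $2\varepsilon$. By Lemma 5.1 every run is then costly.

If $n\ge12s$, put $j=\lfloor n/(12s)\rfloor$. Then $j\ge n/(24s)\ge(1+n)/(48s)$. Since $k\le\ell\le s/2-10$, we have
$$2^{\rho-s}<2^{-s/2-10}(1+n)\le\frac{1+n}{48s}\le j,$$
so Lemma 5.2 applies. Call $(x,y)$ *exceptional* if it falls into this case and $x\in\mathcal E_{s,j}$.

Suppose that $(x,y)$ is not exceptional. Let $W$ consist of the $j$ outcomes of length at most $s$ that are most probable on $(x,y)$, or of all such outcomes if there are fewer. The probability of $W$ is at most $(1+3/s)\varepsilon\le2\varepsilon$. So every other outcome of length at most $s$ has probability at most $2\varepsilon/j$, and satisfies (10). Thus all runs outside $W$ are costly, which proves (9).

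*Exceptional pairs are negligible.* In an exceptional pair with parameters $s,j$, the element $x$ lies in $\mathcal E_{s,j}$ and has $p(x)\le2^{-12sj}$. These pairs therefore have total probability at most $2^{-6sj}$. Their contribution to $\mathsf E\ell_1$ is at most $\sum_{s\ge20,\,j\ge1}s2^{-6sj}<1$. Since $3\ell_1/s\le3/2$, inequality (9) gives
$$\mathsf E[G\ell_1]\ge(1-\varepsilon)\mathsf E\ell_1-5/2.\tag{11}$$

*The two costs add up.* We claim that on every run
$$K\ell_0+G\ell_1-|T|\le w+(K\ell_0-A)^++(A+B-|T|)^++\mathbf 1_{X=x_T}(n-|T|)^+.\tag{12}$$
The left-hand side is at most $\ell-|T|$. It is negative if $|T|>s$. It is at most the last term if $X=x_T$, since $\ell\le n$. In the remaining case $G\ell_1\le B+w$, so the left-hand side is at most $w+(K\ell_0-A)+(A+B-|T|)$. This proves (12).

Take expectations in (12). By (3), Lemma 4.2 with $\eta=\varepsilon$, Lemma 4.1 and Lemma 5.1, the last three terms contribute at most $2$, $1$ and $1$. By concavity,
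$$\mathsf Ew\le\log(96(2L+21))\le\log(L+11)+8.$$
Finally, $\mathsf E[K\ell_0]\ge(1-\varepsilon)\mathsf E\ell_0$. Together with (11), this yields
$$\mathsf E|T|\ge(1-\varepsilon)L-\log(L+11)-14.5.\qquad∎$$

## 6 Random variables for which private coins cost more

Let $N\ge2$ and $0\le M\le N$. Let $X=(U,V)$ be uniform on $\{0,1\}^N\times\{0,1\}^M$. With probability $1-1/N$ let $Y=U$, and otherwise let $Y$ be a fresh uniform $N$-bit string. This source has full support, so $\varepsilon$-reliability is the error guarantee of (1).

Here $n=N+M$. When $Y=U$ we have $M\le h\le M+1$. The event $Y\ne U$ has probability at most $1/N$, and on it both $h$ and $\ell$ are $O(N)$. Hence
$$H=M+O(1),\qquad L_{\varepsilon,\rho}=M+\min\{N,\ k+(k+\log N-\rho)^+\}+O(1).$$

Take $M=0$ and $\varepsilon=2^{-N/2}$. Then (2) gives
$$C_{\varepsilon,\infty}=N/2+O(\log N),\qquad C_{\varepsilon,0}=N+O(\log N).$$
The gap is linear in $N$, whereas $\log\log|\mathcal X\times\mathcal Y|=\log N+1$.

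Next take $M=\lceil\alpha\log N\rceil$ and $\varepsilon=N^{-\theta}$ for constants $\alpha,\theta>0$. As $N\to\infty$,
$$C_{\varepsilon,\infty}=(\alpha+\theta+o(1))\log N,\qquad C_{\varepsilon,0}=(\alpha+2\theta+1+o(1))\log N.$$
So with private coins the three terms $H(X|Y)$, $2\log(1/\varepsilon)$ and $\log\log|\mathcal X|$ are all needed at once, with exactly these coefficients.

The doubling of the error term also occurs for memoryless sources.

**Theorem 6.1.** *Fix a finite source $(X,Y)$ and constants $\theta>0$, $\sigma\ge0$. For $N$ independent copies of the source, $\varepsilon=2^{-\theta N}$ and $\rho=\lfloor\sigma N\rfloor$, the optimal expected length of an $\varepsilon$-reliable protocol is*
$$N\min\big\{H(X),\ H(X|Y)+\theta+(\theta-\sigma)^+\big\}+O(\sqrt N).$$
*The constant in $O(\cdot)$ depends on the source, $\theta$ and $\sigma$.*

*Proof.* For $N$ copies, $n$ and $h$ are sums of $N$ independent, identically distributed bounded variables. Their mean absolute deviations from $NH(X)$ and $NH(X|Y)$ are therefore $O(\sqrt N)$. Also $c=(\theta-\sigma)^+N+O(\log N)$. So $L$ equals the displayed expression, and $\varepsilon L=o(1)$. Apply (2). ∎

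In particular, consider any rate strictly between $H(X|Y)$ and $H(X)$. The best exponent of the worst-pair error probability with private coins is exactly half of the best exponent with public coins.

## A The proof of Lemma 3.2

Choose the $2^d$ functions independently and uniformly at random. Put $m=2^{d-\kappa}$, an integer with $m\ge2N$. Two distinct elements collide under at least $m$ of the functions with probability at most
$$\binom{2^d}{m}2^{-(\kappa+3)m}\le(e/8)^m<2^{-2N}.$$
There are fewer than $2^{2N}$ pairs of distinct elements, so some choice of the functions works for all of them. ∎
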